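# A SHORT PROOF OF A LAGRANGE MULTIPLIER RULE FOR NONCONVEX SET-VALUED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang proved a Lagrange multiplier rule for weak minimizers of set-valued optimization problems with locally Lipschitz data, under a sequential condition called Assumption (A), a constraint qualification and two upper bounds. We give a short proof of this rule. Assumption (A) is shown to force the feasible set to agree with the geometric constraint set near the minimizer, after which one separation of two convex cones yields the rule. The proof also shows that, under Assumption (A), the multiplier can be taken to be zero, and that the constraint qualification, the upper bounds and the cone-convexity of the constraint mapping can be omitted.

**Key words:** *set-valued mapping, circatangent epiderivative, weak subgradient, Lagrange multiplier, exact penalization*

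**Mathematics Subject Classification:** *90C29, 49J53, 90C46*

## 1 Introduction

Yang [7] defined weak subgradients of set-valued mappings and obtained a multiplier theorem for cone-convex problems. Song [5] defined them through the contingent epiderivative. Taa [6] derived a multiplier theorem for cone-convex data from a sum rule under the Attouch-Brezis condition. For nonconvex problems, Corley [2] obtained necessary conditions from derivatives built on the Clarke tangent cone, whose convexity makes separation available. Lalitha, Dutta and Govil [4] worked with Clarke epiderivatives, and Zheng and Ng [9] with coderivatives. Huang [3] defined a weak subdifferential through the circatangent epiderivative. The main result of that paper, [3, Theorem 4.4], is a multiplier rule for minimizing a locally Lipschitz mapping $F$ subject to $H(x)\cap(-K)\neq\emptyset$ and $x\in\Omega$, where neither $F$ nor $\Omega$ has to be convex.

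The only earlier proof of this rule that we know is the one in [3]. It rewrites the problem as the minimization of a sum of four mappings on a product space and proves an inclusion for their epiderivatives. It then verifies three domain conditions, applies an extension of Taa's sum rule, and interprets the four resulting subgradients, one of them through a chain rule.

We replace this argument by two observations. First, the hypothesis called Assumption (A) in [3], applied in the zero direction, shows that every point of $\Omega$ near the minimizer is feasible. This appears not to have been noticed. Second, the problem that remains is settled by separating two convex cones. The second step uses known ideas: Clarke's exact penalization [1, Proposition 2.4.3], developed for vector objectives by Ye [8], and separation of Clarke tangent cones as in Corley [2]. Beyond the basic properties of tangent cones, our proof of the rule uses only the Hahn-Banach separation theorem.

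Section 2 fixes the notation, and Section 3 contains the separation argument. Section 4 proves the rule in Lemma 4.3 and Theorem 4.4. It ends with a supplement, not used in that proof, in which Assumption (A) is relaxed so that nonzero multipliers may be necessary.

## 2 Preliminaries

Let $X$, $Y\neq\{0\}$ and $Z$ be real Banach spaces. We write $B_Y$ for the open unit ball of $Y$ and $\mathbf B(X,Y)$ for the space of continuous linear operators from $X$ to $Y$. The space $Y$ is ordered by a closed convex pointed cone $C$ with nonempty interior. (Convexity of the ordering cone is tacit in [3], where it is used, for instance, in the proof of Theorem 3.7.) Thus
$$C+\operatorname{int}(C)\subset\operatorname{int}(C),\qquad C\cap(-\operatorname{int}(C))=\emptyset. \tag{2.1}$$
For $M\subset Y$, put $\operatorname{WMin}(M)=\{a\in M:(M-a)\cap(-\operatorname{int}(C))=\emptyset\}$.

Let $M$ be a subset of a Banach space and $a\in M$. A vector $v$ lies in the contingent cone $T(M,a)$ if $a+t_nv_n\in M$ for some $t_n\downarrow0$ and $v_n\to v$. It lies in the Clarke tangent cone $T_c(M,a)$ if, for all $a_n\to a$ in $M$ and all $t_n\downarrow0$, there are $v_n\to v$ with $a_n+t_nv_n\in M$. The set $T_c(M,a)$ is a closed convex cone with $0\in T_c(M,a)\subset T(M,a)$, and it depends only on the part of $M$ near $a$ (see [1, Section 2.4]). The Clarke normal cone $N_c(M,a)$ consists of the continuous linear functionals that are nonpositive on $T_c(M,a)$.

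For $F:X\rightrightarrows Y$, put $\operatorname{epi}(F)=\{(x,y):y\in F(x)+C\}$. For $\bar y\in F(\bar x)$, the circatangent epiderivative is given by
$$D_cF(\bar x,\bar y)(u)=\{w:(u,w)\in T_c(\operatorname{epi}(F),(\bar x,\bar y))\}.$$
We call $F$ locally Lipschitz at $\bar x$ if there are $\eta>0$ and a neighborhood $U$ of $\bar x$ with
$$F(x)\subset F(x')+\eta\|x-x'\|B_Y,\quad\forall\,x,x'\in U. \tag{2.2}$$
The same notation applies to $H:X\rightrightarrows Z$, with a closed convex cone $K\subset Z$ in place of $C$. Such a mapping is $K$-convex if its epigraph is convex.

**Definition 2.1** ([3])**.** Let $\bar y\in F(\bar x)$. The weak subdifferential $\partial F(\bar x,\bar y)$ is the set of all $T\in\mathbf B(X,Y)$ such that
$$w-T(u)\notin-\operatorname{int}(C),\quad\forall\,(u,w)\in T_c(\operatorname{epi}(F),(\bar x,\bar y)).$$

## 3 Weak Subgradient at a Weak Minimizer

In this section we construct a weak subgradient by one separation.

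**Theorem 3.1.** *Let $\bar x\in M\subset X$ and $\bar y\in F(\bar x)\cap\operatorname{WMin}(F(M))$, and let $F$ be locally Lipschitz at $\bar x$. Let $S$ be a convex cone with $0\in S\subset T(M,\bar x)$. Then for every $c_0\in\operatorname{int}(C)$ there is $x^*\in X^*$, nonpositive on $S$, such that*
$$-\langle x^*,\cdot\rangle c_0\in\partial F(\bar x,\bar y).$$

*Proof.* Take $\eta$ and $U$ as in (2.2), and choose $L>0$ with $Lc_0+\eta B_Y\subset C$. Then
$$F(x)+C+L\|x-x'\|c_0\subset F(x')+C,\quad\forall\,x,x'\in U. \tag{3.1}$$

Put $P=T_c(\operatorname{epi}(F),(\bar x,\bar y))$, and let $(u,w)\in P$ and $s\in S$. Choose $t_n\downarrow0$ and $s_n\to s$ with $\bar x+t_ns_n\in M$. For the same $t_n$ there are $(u_n,w_n)\to(u,w)$ with $\bar y+t_nw_n\in F(\bar x+t_nu_n)+C$. By (3.1), for large $n$,
$$\bar y+t_n\big(w_n+L\|u_n-s_n\|c_0\big)\in F(\bar x+t_ns_n)+C\subset F(M)+C.$$
By minimality and (2.1), $F(M)+C$ does not meet $\bar y-\operatorname{int}(C)$. So the vector in parentheses lies outside the open set $-\operatorname{int}(C)$, and so does its limit $w+L\|u-s\|c_0$.

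This says that the convex cone $P-(S\times\{0\})$ is disjoint from
$$O=\{(u,w)\in X\times Y: w+L\|u\|c_0\in-\operatorname{int}(C)\}.$$
The set $O$ is open, nonempty and invariant under positive scalars. It is convex by the triangle inequality and (2.1). The separation theorem therefore gives $(x^*,y^*)\in X^*\times Y^*$ which is negative on $O$ and satisfies
$$\langle x^*,u-s\rangle+\langle y^*,w\rangle\ge0,\quad\forall\,(u,w)\in P,\ s\in S. \tag{3.2}$$
Since $O$ contains $\{0\}\times(-\operatorname{int}(C))$, the functional $y^*$ is positive on $\operatorname{int}(C)$. Rescale the pair so that $\langle y^*,c_0\rangle=1$.

With $(u,w)=(0,0)$, (3.2) shows that $x^*$ is nonpositive on $S$. With $s=0$, it reads $\langle y^*,w+\langle x^*,u\rangle c_0\rangle\ge0$. Hence $w+\langle x^*,u\rangle c_0\notin-\operatorname{int}(C)$ for all $(u,w)\in P$, as required. □

## 4 Lagrange Multiplier Rule

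Let $F:X\rightrightarrows Y$ and $H:X\rightrightarrows Z$, let $K\subset Z$ be a closed convex cone, and let $\Omega\subset X$ be nonempty and closed. We study the problem
$$(\mathrm{SOP})\quad\begin{cases}\min & F(x),\\ \text{s.t.} & x\in D:=\{x\in\Omega:H(x)\cap(-K)\neq\emptyset\}.\end{cases}$$

**Definition 4.1.** A pair $(\bar x,\bar y)$ is a weak minimizer of (SOP) if $\bar x\in D$ and $\bar y\in F(\bar x)\cap\operatorname{WMin}(F(D))$.

Following [3], put
$$\mathcal L=\{\langle x^*,\cdot\rangle c:x^*\in X^*,\ c\in\operatorname{int}(C)\},$$
$$N_c(\Omega,\bar x)\operatorname{int}(C)=\{\langle x^*,\cdot\rangle c:x^*\in N_c(\Omega,\bar x),\ c\in\operatorname{int}(C)\}.$$
For $\bar x\in D$ and $\bar z\in H(\bar x)\cap(-K)$, the standing hypothesis of [3] is the following.

**Assumption (A)** Whenever $t_n\downarrow0$ and $(u_n,v_n)\to(u,v)\in X\times T_c(-K,\bar z)$ satisfy
$$\bar x+t_nu_n\in\Omega,\qquad \bar z+t_nv_n\in H(\bar x+t_nu_n)+K,$$
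there are indices $n_1<n_2<\cdots$ and vectors $\tilde v_l\to v$ such that, for large $l$,
$$\bar z+t_{n_l}\tilde v_l\in\big(H(\bar x+t_{n_l}u_{n_l})+K\big)\cap(-K).$$

**Remark 4.2.** The pair $(u,v)=(0,0)$ is allowed here, exactly as in [3]. The case $v=0$ is checked explicitly in [3, Example 4.3], and the proof of [3, Theorem 4.4] places no restriction on $u$.

**Lemma 4.3.** *Let $\bar x\in D$ and $\bar z\in H(\bar x)\cap(-K)$. If $H$ is locally Lipschitz at $\bar x$ and Assumption (A) holds, then $D$ and $\Omega$ coincide in a neighborhood of $\bar x$.*

*Proof.* Let $\eta$ and $U$ be as in (2.2) for $H$. If the assertion fails, there are $x_n\in(\Omega\setminus D)\cap U$ with $\|x_n-\bar x\|\le n^{-2}$. Choose $z_n\in H(x_n)$ with $\|z_n-\bar z\|\le\eta n^{-2}$. Assumption (A) applies to
$$t_n=1/n,\qquad u_n=n(x_n-\bar x)\to0,\qquad v_n=n(z_n-\bar z)\to0.$$
It shows that $H(x_n)+K$ meets $-K$ for some $n$. Then $H(x_n)$ meets $-K-K=-K$, so $x_n\in D$, a contradiction. □

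The next theorem contains [3, Theorem 4.4]. That result asserts the existence of some $\Lambda$, $z^*$ and $c_0$ satisfying (i)–(iv) below. It assumes in addition that $H$ is $K$-convex, that $F(\bar x)$ and $H(\bar x)$ are bounded above, and that
$$T_c(-K,\bar z)-D_cH(\bar x,\bar z)(T_c(\Omega,\bar x))=Z. \tag{4.1}$$

**Theorem 4.4.** *Let $(\bar x,\bar y)$ be a weak minimizer of (SOP) and $\bar z\in H(\bar x)\cap(-K)$. Suppose that $F$ and $H$ are locally Lipschitz at $\bar x$ and that Assumption (A) holds. Then for every $c_0\in\operatorname{int}(C)$ there are $z^*\in Z^*$ and $\Lambda\in\mathbf B(Z,Y)$ such that*

(i) $\Lambda=\langle z^*,\cdot\rangle c_0$;

(ii) $\Lambda(K)\subset C$;

(iii) $\Lambda(\bar z)=0$;

(iv) $0\in\partial F(\bar x,\bar y)+\big(\partial(\Lambda\circ H)(\bar x,\Lambda(\bar z))\cap\mathcal L\big)+N_c(\Omega,\bar x)\operatorname{int}(C)$.

*Moreover, one can take $z^*=0$.*

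*Proof.* By Lemma 4.3, $T_c(D,\bar x)=T_c(\Omega,\bar x)$. Theorem 3.1, with $M=D$ and with this cone as $S$, gives $x^*\in N_c(\Omega,\bar x)$ such that $-\langle x^*,\cdot\rangle c_0\in\partial F(\bar x,\bar y)$.

Take $z^*=0$ and $\Lambda=0$, so that (i)–(iii) hold. The epigraph of $\Lambda\circ H$ lies in $X\times C$. Since $C$ is a closed cone, its Clarke tangent cone at $(\bar x,0)$ also lies in $X\times C$. By (2.1), $0\in\partial(\Lambda\circ H)(\bar x,0)\cap\mathcal L$. Now (iv) is the identity
$$0=-\langle x^*,\cdot\rangle c_0+0+\langle x^*,\cdot\rangle c_0.\qquad\square$$

This completes the proof of Huang's rule. Theorem 3.1 with $M=\Omega$ and $S=T_c(\Omega,\bar x)$ also gives [3, Corollary 4.5], without the upper bound assumed there.

**Corollary 4.5.** *If $\bar x\in\Omega$, $\bar y\in F(\bar x)\cap\operatorname{WMin}(F(\Omega))$ and $F$ is locally Lipschitz at $\bar x$, then $0\in\partial F(\bar x,\bar y)+N_c(\Omega,\bar x)\operatorname{int}(C)$.*

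**Remark 4.6.** The example in [3, Remark 4.8] illustrates Lemma 4.3. There $H(x)=[x,x+1]$, $K=[0,+\infty)$ and $\Omega=[-\pi,0]$, so $D=\Omega$.

To cover problems that need a nonzero multiplier, one must weaken Assumption (A). A natural substitute is the Abadie-type condition
$$S_0:=\{u\in T_c(\Omega,\bar x):D_cH(\bar x,\bar z)(u)\cap T_c(-K,\bar z)\neq\emptyset\}\subset T(D,\bar x). \tag{4.2}$$
For locally Lipschitz $H$, this follows from Assumption (A) even if the latter is imposed only for $u\ne0$. Indeed, let $0\neq u\in S_0$, with $v$ in the above intersection. Take $t_n\downarrow0$ and $u_n\to u$ with $\bar x+t_nu_n\in\Omega$. The definition of $D_cH$ and the Lipschitz property give $v_n\to v$ with $\bar z+t_nv_n\in H(\bar x+t_nu_n)+K$. Then (A) puts a subsequence of $\bar x+t_nu_n$ in $D$.

Theorem 3.1 remains effective under (4.2). For this supplement only, we use the linear case of the multiplier theorem of Zowe and Kurcyusz [10]:

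*Let $\Phi:E\to G$ be a continuous linear operator between Banach spaces, and let $W\subset E$ be a closed convex cone with $\Phi(W)=G$. If $\ell\in E^*$ is nonnegative on $W\cap\ker\Phi$, then $\lambda\circ\Phi\le\ell$ on $W$ for some $\lambda\in G^*$.*

**Proposition 4.7.** *Let $(\bar x,\bar y)$ be a weak minimizer of (SOP) and $\bar z\in H(\bar x)\cap(-K)$. Suppose that $F$ and $H$ are locally Lipschitz at $\bar x$, that $H$ is $K$-convex, and that (4.1) and (4.2) hold. Then for every $c_0\in\operatorname{int}(C)$ there are $z^*$ and $\Lambda$ satisfying (i)–(iv).*

*Proof.* Take $x^*$ from Theorem 3.1 with $M=D$ and the convex cone $S=S_0$. Put $Q=T_c(\operatorname{epi}(H),(\bar x,\bar z))$. By convexity, $Q$ contains $\operatorname{epi}(H)-(\bar x,\bar z)$. As $H$ has nonempty values near $\bar x$, the cone $Q$ projects onto $X$. Define
$$W=Q\times T_c(\Omega,\bar x)\times T_c(-K,\bar z),\qquad\Phi(u,v,s,m)=(u-s,\,m-v).$$

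Given $(a,z)\in X\times Z$, choose $b$ with $(a,b)\in Q$. By (4.1), $z+b=m-v$ for some $(s,v,s,m)\in W$, and then $\Phi(s+a,v+b,s,m)=(a,z)$. So $\Phi(W)=X\times Z$. On $W\cap\ker\Phi$ we have $s\in S_0$, and hence $-\langle x^*,s\rangle\ge0$. The quoted theorem gives $(a^*,z^*)\in X^*\times Z^*$ with
$$\langle a^*,u-s\rangle+\langle z^*,m-v\rangle\le-\langle x^*,s\rangle,\quad\forall\,(u,v,s,m)\in W.$$
Taking one factor of $W$ at a time, we obtain
$$x^*-a^*\in N_c(\Omega,\bar x),\qquad z^*\in N_c(-K,\bar z),\qquad\langle a^*,u\rangle\le\langle z^*,v\rangle\ \text{ on }Q.$$

Put $\Lambda=\langle z^*,\cdot\rangle c_0$. The second relation gives (ii) and (iii). By the third, the closed cone $\{(u,w):w-\langle a^*,u\rangle c_0\in C\}$ contains $\operatorname{epi}(\Lambda\circ H)-(\bar x,0)$, and therefore contains $T_c(\operatorname{epi}(\Lambda\circ H),(\bar x,0))$. By (2.1), $\langle a^*,\cdot\rangle c_0\in\partial(\Lambda\circ H)(\bar x,0)\cap\mathcal L$. Now (iv) follows from $0=-x^*+a^*+(x^*-a^*)$. □

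**Example 4.8.** Let $X=Y=Z=\Omega=\mathbb R$, $C=K=[0,+\infty)$, $F(x)=\{-x\}$, $H(x)=\{x\}$ and $\bar x=\bar y=\bar z=0$. Then $D=S_0=(-\infty,0]$, so Assumption (A) fails by Lemma 4.3, while Proposition 4.7 applies. Since $\partial F(0,0)=\{-1\}$, $\partial(\Lambda\circ H)(0,0)=\{\Lambda\}$ and $N_c(\Omega,0)=\{0\}$, the only multiplier is $\Lambda=1$.
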